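# Majorization versus Wolfe line searches for Newton's method on quadratic criteria with an entropy barrier: an exponential separation for bounded stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy reconstruction leads to minimizing a convex quadratic function plus $\mu$ times an entropy barrier. We determine how the line search affects the cost of Newton's method on such criteria, for exact Newton directions in exact arithmetic.

With the majorize-minimize (MM) stepsize of Chouzenoux, Moussaoui and Idier, capped at one, the number of iterations on the orthant is polynomial in $1/\mu$, with no conditioning assumption. For a fixed strictly convex, nondegenerate problem on a polyhedron, it is $O(1/(\mu\log(1/\mu)))$. On an open set of problems, no descent rule with polynomially bounded stepsizes has a smaller order.

In contrast, for every value of the curvature constant we give a least squares problem in three variables, with a uniform starting point, on which every strong Wolfe line search with bounded stepsizes needs $\Omega(e^{1/\mu})$ iterations to reach a fixed accuracy. This includes exact minimization over a bounded interval.

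## 1 Introduction

We consider the criterion

$$F(x)=P(x)+\mu\sum_{i=1}^m u_i(x)\log u_i(x),\qquad P(x)=\tfrac12x^THx-b^Tx,\qquad \mu>0, \tag{1}$$

where $H\succeq0$ and $u_i(x)=a_i^Tx+\rho_i$. Its domain is $\mathcal C=\{x\in\mathbb R^n: u_i(x)>0\ \forall i\}$. Maximum entropy least squares is the case $u_i(x)=x_i$. From $x_0\in\mathcal C$, Newton's method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-\nabla^2F(x_k)^{-1}\nabla F(x_k). \tag{2}$$

The stepsize is usually required to satisfy the Wolfe conditions [8], or is limited to a fixed fraction of the distance to the boundary. Murray and Wright [9] designed interpolation schemes for logarithmic barriers. Chouzenoux, Moussaoui and Idier [4] replaced interpolation by $J$ minimizations of a log-quadratic majorant. On a maximum entropy problem, their rule ran faster than a Wolfe search, and $J=1$ was the best setting. Their theory does not compare line searches. It also assumes that $\nabla F$ is Lipschitz on a level set, which they note can fail for the entropy.

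The usual complexity theories do not cover (1) either. The entropy is not self-concordant [10], and its Hessian is not stable in the sense of [6] on a level set that meets the boundary. Newton's method is known to be slow or to fail on specially chosen functions [2, 3, 5], and [6] gives an example with exponentials on which exact line search behaves poorly. For entropic least squares, [1] analyses a Newton method on a dual formulation, which is a different iteration from (2).

This paper shows that the line search decides between polynomial and exponential cost. Write

$$K_\mu=\frac1{\mu\log(1/\mu)}.$$

The MM stepsize is capped at one throughout. The cap has no effect when $J=1$.

- **Theorem 1.** On the orthant, for every $H\succeq0$, the MM rule reaches the region of quadratic convergence in $O(J\Lambda^3)$ iterations. Here $\Lambda$ is an explicit size of the data, of order $1/\mu+\log n$ for normalized least squares problems.
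- **Theorem 2.** Suppose that $H\succ0$, active constraints are linearly independent, and $b$ avoids finitely many hyperplanes. For fixed data and $J$, the bound becomes $O(K_\mu)$ as $\mu\to0$.
- **Theorem 3.** Suppose also that the segment from $x_0$ to the unconstrained minimizer of $P$ leaves $\mathcal C$ through a single constraint, which is inactive at the constrained minimizer. Then every descent rule with polynomially bounded stepsizes needs $\Omega(K_\mu)$ iterations, so the MM rule has the optimal order. Fixed fraction rules need $\Omega(1/\mu)$.
- **Theorem 4.** On an open set of such problems in three variables, depending on the curvature constant, strong Wolfe searches with bounded stepsizes need $e^{\Omega(1/\mu)}$ iterations.

The mechanism is as follows. A constraint with a positive multiplier has a slack of size $e^{-\Theta(1/\mu)}$, and a bounded Newton step increases such a slack by only a polynomial factor. The curvature condition can force a slack down to $\exp(-e^{\Omega(1/\mu)})$, from which recovery is exponentially long. The MM step lowers slacks quickly, but never below $e^{-O(1/\mu)}$.

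Notation is fixed in §2 and the line searches are described in §3. The MM stepsizes are studied in §4. Upper bounds follow in §5 and lower bounds in §6.

## 2 Preliminaries

Let $A$ have rows $a_i^T$, and write $\|v\|_H^2=v^THv$. For a vector $v$, define the scalars $v_+=\max(0,\max_iv_i)$ and $v_-=(-v)_+$. Scalar functions act on vectors componentwise.

At $x\in\mathcal C$, with gradient $g$ and Newton direction $d$, put

$$\delta_i=\frac{a_i^Td}{u_i},\qquad \ell_i=-\mu(1+\log u_i),\qquad y=\ell-\mu\delta,$$

$$\lambda^2=-g^Td=d^THd+\mu\sum_iu_i\delta_i^2 .$$

A step $\alpha>0$ is feasible if and only if $\alpha\delta_-<1$. If $\delta_->0$, an index $\iota$ with $\delta_\iota=-\delta_-$ is called *blocking*. The Newton equation gives

$$g=\nabla P(x)-A^T\ell=-Hd-\mu A^T\delta,\qquad \nabla P(x+d)=A^Ty. \tag{3}$$

A prime denotes a value at $x+\alpha d$. With $\omega(t)=t-\log(1+t)\ge0$, we have

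$$\ell'=\ell-\mu\log(1+\alpha\delta)\ge(1-\alpha)\ell+\alpha y, \tag{4}$$

$$g'=g+\alpha Hd+\mu A^T\log(1+\alpha\delta)=(1-\alpha)g-\mu A^T\omega(\alpha\delta). \tag{5}$$

Exploiting the sign of this remainder is the classical idea behind monotone Newton iterations [12]. We also use $\omega(t)\le t^2/(2(1-|t|))$ for $|t|<1$.

**Assumption 1.** $H\succ0$, and at each point of $\bar{\mathcal C}$ the vectors $a_i$ of the active constraints are linearly independent.

Under Assumption 1, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $(H,b,A,\rho,x_0)$ and on the parameters of the line search, but not on $\mu$ or $k$.

For $\mu\le1$, all level sets $\{F\le F(x_0)\}$ lie in one compact convex set $X\subset\bar{\mathcal C}$. Let $x_\mu$ minimize $F$, and let $x^*$ minimize $P$ on $\bar{\mathcal C}$. Since $P(x_\mu)\le P(x^*)+C\mu$, we have $x_\mu\to x^*$ as $\mu\to0$.

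If the rows of $A_I$ are independent, let $x^I$ minimize $P$ on the affine space $\{u_I=0\}$. Then

$$\nabla P(x^I)=A_I^Ty^I,\qquad y^I=-(A_IH^{-1}A_I^T)^{-1}(A_IH^{-1}b+\rho_I). \tag{6}$$

A point of $\bar{\mathcal C}$ with active set $I$ is *critical* if it equals $x^I$. There are finitely many critical points.

**Assumption 2.** At every critical point, all components of $y^I$ are nonzero.

By (6), this holds for all $b$ outside finitely many hyperplanes.

**Lemma 1.** *Under Assumption 1, for $\mu\le1$ and $x\in X\cap\mathcal C$,*

$$\lambda+\|d\|+\|y\|\le C,\qquad |y_i|\le C\mu/u_i,\qquad \mu\|\delta\|\le C\|g\|.$$

*Proof.* We have $\lambda^2=-\nabla P(x)^Td+\sum_i\ell_iu_i\delta_i$. Since $u_i(1+\log u_i)^2$ is bounded on $X$, the Cauchy–Schwarz inequality gives $\lambda^2\le C\lambda$. Thus $\lambda$ and $d$ are bounded. The bound on $|y_i|$ follows from its definition.

By compactness, there is $\eta>0$ such that at every point of $X$ the vectors $a_i$ with $u_i\le\eta$ are independent. Hence every $v\in\mathbb R^m$ satisfies

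$$\|v\|\le C\Big(\|A^Tv\|+\max_{u_j>\eta}|v_j|\Big).$$

Apply this to $v=y$ and $v=\mu\delta$, using (3) and $\|d\|\le C\|g\|$. ∎

## 3 Line search strategies for the entropy barrier

### 3.1 Classical rules

Let $f(\alpha)=F(x+\alpha d)$, with $d\ne0$. Its derivative is

$$\dot f(\alpha)=-\lambda^2+\alpha\,d^THd+\sum_iT_i(\alpha),\qquad T_i(\alpha)=\mu u_i\delta_i\log(1+\alpha\delta_i)\ge0. \tag{7}$$

A *descent series* is any sequence of feasible steps $\alpha_k>0$ along which $F$ does not increase. A *fixed fraction* rule also imposes $\alpha\delta_-\le\tau$ for a constant $\tau\in(0,1)$. A *strong Wolfe* step satisfies a sufficient decrease condition and

$$|\dot f(\alpha)|\le c_2|\dot f(0)|,\qquad c_2\in(0,1). \tag{8}$$

The exact minimizer of $f$ satisfies (8) for every $c_2$. A search with an upper bound $\bar\alpha\ge1$, as in [8], returns either a Wolfe step or the feasible step $\bar\alpha$.

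### 3.2 The MM rule

For criterion (1), the rule of [4] takes the following form. Start from $\alpha^0=0$ and put

$$m_+^j=d^THd+\mu\sum_{\delta_i>0}\frac{u_i\delta_i^2}{1+\alpha^j\delta_i},\qquad m_-^j=\mu\sum_{\delta_i<0}\frac{u_i\delta_i^2}{1+\alpha^j\delta_i}.$$

The derivative of the log-quadratic majorant on $[\alpha^j,1/\delta_-)$ is

$$\varphi_j(\alpha)=\dot f(\alpha^j)+(\alpha-\alpha^j)\Big(m_+^j+m_-^j\,\frac{1-\alpha^j\delta_-}{1-\alpha\delta_-}\Big). \tag{9}$$

Its unique zero in this interval is $\alpha^{j+1}$, which solves a quadratic equation.

The inequalities $1-1/t\le\log t\le t-1$, applied to (7), give $\dot f\le\varphi_j$ on the interval; see also [4, Lemmas 4 and 5]. Hence the $\alpha^j$ are nondecreasing and $-\lambda^2\le\dot f(\alpha^j)\le0$.

By the *MM step* we mean $\alpha=\min(1,\alpha^J)$, where $J\ge1$.

## 4 Properties of the stepsize series

### 4.1 Bounds for one step

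**Property 1.** *We have $\alpha^1\le1$, and the MM step satisfies*

$$\frac1{1+\delta_-}\le\alpha\le1,\qquad F(x+\alpha d)\le F(x)-\tfrac14\alpha\lambda^2. \tag{10}$$

*If $\iota$ is blocking, then*

$$\log(1+\delta_-)\le\log\frac1{1-\alpha\delta_-}\le J\log\Big(2+\frac{2\lambda^2}{\mu u_\iota}\Big). \tag{11}$$

*Proof.* Since $m_+^0+m_-^0=\lambda^2$,

$$\lambda^2(t-1)\le\varphi_0(t)\le\lambda^2\Big(\frac t{1-t\delta_-}-1\Big).$$

Thus $1/(1+\delta_-)\le\alpha^1\le\alpha\le1$. This also gives the first inequality in (11).

The function $\varphi_0$ is convex, so integrating it gives $f(\alpha^1)\le f(0)-\alpha^1\lambda^2/2$. Moreover $f(\alpha)\le f(\alpha^1)$ and $\alpha\le\min(1,1/\delta_-)\le2\alpha^1$. This proves (10).

The second inequality in (11) is clear if $\delta_-\le1/2$. Otherwise put $r_j=1-\alpha^j\delta_-$. Since $m_-^j\ge\mu u_\iota\delta_-^2/r_j$, the equation $\varphi_j(\alpha^{j+1})=0$ yields

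$$\lambda^2\ge\mu u_\iota\delta_-\,(r_j/r_{j+1}-1).$$

Multiply the resulting bounds on $r_j/r_{j+1}$ for $j<J$. ∎

The lower bound on $\alpha$ has the form of the long step of Nesterov and Todd [11].

### 4.2 Weakly coupled constraints

The next lemma describes a step in which the constraints evolve almost independently.

**Lemma 2.** *Let $0<\sigma\le1/60$ and let $\alpha$ be an MM step. Suppose that $|\delta_j|\le\sigma$ for $j\notin I$, and that $z,z'\in\mathbb R^I$ satisfy*

$$|\delta_i-z_i|\le\sigma,\qquad |z_i'-z_i+\log(1+\alpha\delta_i)|\le\alpha\sigma\qquad(i\in I). \tag{12}$$

*Then*

$$z_i'+2\sigma\ge(1-\alpha)(z_i+2\sigma). \tag{13}$$

*If also $z_-\le3\sigma$, then*

$$z'_+\le\max\{7\sigma,\ z_+-\tfrac12\log(1+\tfrac23z_+)\}\le\max\{7\sigma,\ z_+-\sigma\}. \tag{14}$$

*Proof.* Inequality (13) follows from $\log(1+t)\le t$.

If $z_-\le3\sigma$, then $\delta_-\le4\sigma$ and $\alpha\ge15/16$. There are three cases.

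- If $\delta_i<0$, then $z_i<\sigma$, so $z_i'\le2\sigma-\log(1-4\sigma)\le7\sigma$.
- If $\delta_i\ge0$ and $z_i\le6\sigma$, then $z_i'\le7\sigma$.
- If $z_i>6\sigma$, then $\alpha\delta_i\ge\frac23z_i$ and $\sigma\le\frac12\log(1+\frac23z_i)$. Hence $z_i'\le z_i-\frac12\log(1+\frac23z_i)$.

The last expression increases with $z_i$, which proves (14). ∎

### 4.3 Number of short steps

**Property 2.** *Under Assumption 1, for small $\mu$, the MM iterates satisfy*

$$\|\ell\|+\|g\|+\mu\|\delta\|\le C,\qquad\alpha\ge c\mu. \tag{15}$$

*A block of consecutive iterations with $\sum\alpha_k\le T$ contains at most $C(1+T)K_\mu$ iterations.*

*Proof.* On $X$ we have $\ell_i\ge-C\mu$. A component $\ell_i$ increases only if $\delta_i<0$, and then $\ell_i<y_i\le C$ by Lemma 1. The same holds for a blocking index, so $\mu\log(1/u_\iota)\le C$. By (4) and (11), such a component satisfies

$$\ell_i'\le C+\mu J\log\big(2+2\lambda^2/(\mu u_\iota)\big)\le C.$$

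Hence $\ell$ stays bounded. The rest of (15) follows from (3), Lemma 1 and (10).

The block has at most $T/\sqrt\mu\le CTK_\mu$ steps with $\alpha\ge\sqrt\mu$. If $\alpha<\sqrt\mu$, then (10) gives $1-\alpha\delta_-\le\alpha<\sqrt\mu$. Thus $\ell_\iota$ increases by at least $\frac12\mu\log(1/\mu)$.

At any step, each $\ell_i$ decreases by at most $C\alpha$, by (4). Since $\sum_i\ell_i$ is bounded, at most $C(1+T)K_\mu$ steps have $\alpha<\sqrt\mu$. ∎

## 5 Convergence results

### 5.1 A uniform bound on the orthant

Assumptions 1 and 2 are not used in this subsection.

**Theorem 1.** *Let $u_i(x)=x_i$ and $H\succeq0$. Put $h=\max_iH_{ii}$ and $\Gamma=F(x_0)-\min F$. Let $\Lambda\ge1$ satisfy*

$$\|\nabla P(x_0)\|_\infty\le\mu\Lambda,\qquad\|\log x_0\|_\infty\le\Lambda,\qquad h\Gamma\le\mu^2\Lambda^2,\qquad\Gamma\le\mu e^\Lambda.$$

*For $0<\varepsilon\le1/2$, Newton's method with the MM step reaches $\|\nabla F\|_\infty\le\mu\varepsilon$ within*

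$$CJ\Lambda^3+\log_2\log_2(1/\varepsilon)$$

*iterations, where $C$ is an absolute constant.*

*Proof.* Put $z=-g/\mu$, $s=\sqrt h\,\lambda/\mu$ and $\sigma=1/60$. Then $\|Hd\|_\infty\le\sqrt h\,\|d\|_H\le\mu s$. By (3) and (5),

$$\delta=z-Hd/\mu,\qquad z'=z-\log(1+\alpha\delta)-\alpha Hd/\mu=(1-\alpha)z+\omega(\alpha\delta). \tag{16}$$

Thus $z'_-\le(1-\alpha)z_-$ and $\delta_-\le z_-+s$. Initially $\|z\|_\infty\le3\Lambda$. Call an iteration *calm* if $\max(z_-,s)\le\sigma$.

*Counting the iterations that are not calm.* If such an iteration has $z_-\ge s$, then $z_-$ decreases by at least $z_-/(1+2z_-)\ge1/62$. There are $O(\Lambda)$ of these, and each has $s\le3\Lambda$.

Otherwise $s>\max(z_-,\sigma)$. By (10), $F$ then decreases by at least

$$\frac{\mu^2s^2}{4h(1+2s)}\ge\frac{\mu^2s}{248h}.$$

Therefore the sum of $1+s$ over all iterations that are not calm is $O(\Lambda^2)$.

*Their effect on $z_+$.* On the level set, $\|x-x_\mu\|_H^2\le2\Gamma$. Hence $\|\nabla P(x)\|_\infty\le\mu\Lambda+2\sqrt{2h\Gamma}\le4\mu\Lambda$. A blocking index has $z_\iota<s$, so

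$$\log(1/x_\iota)=z_\iota+1+\nabla_\iota P(x)/\mu\le s+5\Lambda .$$

By (10), $\lambda^2\le4\Gamma/\alpha\le4\mu e^\Lambda(1+3\Lambda+s)$. Now (11) and (16) give

$$z_+'\le z_++CJ(\Lambda+s).$$

The iterations that are not calm therefore increase $z_+$ by $O(J\Lambda^3)$ in total.

*Calm iterations.* Lemma 2 applies to them. Each calm iteration with $z_+>8\sigma$ decreases $z_+$ by at least $\sigma$. Hence a calm iteration with $z_+\le8\sigma$ occurs within $O(J\Lambda^3)$ iterations. At that point

$$\xi:=\|z\|_\infty+s\le9\sigma<1/6.$$

*Final phase.* If $\xi\le1/6$, then $\|\delta\|_\infty\le\xi$, $1-\alpha\le\xi$ and $\omega(\alpha\delta_i)\le0.6\,\delta_i^2$. By (16),

$$\|z'\|_\infty\le\xi\|z\|_\infty+0.6\,\xi^2.$$

In the norm defined by $\nabla^2F(x)^{-1}$, the vector $g$ has norm $\lambda$. The vector $\mu\omega(\alpha\delta)$ has norm at most $(\mu\sum_ix_i\omega(\alpha\delta_i)^2)^{1/2}\le0.6\,\xi\lambda$. Since $\nabla^2F(x')\succeq\nabla^2F(x)/(1+\xi)$, identity (5) gives $\lambda'\le2\xi\lambda$. Thus $3\xi'\le(3\xi)^2$, with $3\xi\le1/2$, and the result follows. ∎

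For example, let $P(x)=\frac12\|Rx-t\|^2$, where $t$ and the columns of $R$ have norm at most one. Suppose that $\mu\le1$, $\|x_\mu\|_1\le1$ and $x_0=(1/n,\dots,1/n)$. Then $\Gamma\le3$, and $\Lambda=\max(2/\mu,\log n)$ is admissible, whatever the rank or conditioning of $R$.

The factor $J$ reflects a real effect, in line with the preference for $J=1$ reported in [4].

**Property 3.** *Let $\mu=1$, $\Lambda\ge7$, $u_i(x)=x_i$, $H=0$, $b=(-\Lambda-1,2)$ and $x_0=(e^{-\Lambda},1)$. Put $D=\min\{J(\Lambda-3),e^\Lambda/8\}$. The MM iteration needs at least $(D-3)/\log D$ steps to reach $\|\nabla F\|_\infty\le1$.*

*Proof.* Initially $z=\delta=(-2,1)$. With $r_j=1-2\alpha^j$, equations (7) and (9) give

$$2e^{-\Lambda}(r_j/r_{j+1}-1)\ge\tfrac12-2e^{-\Lambda}\log(1/r_j).$$

So $r_j/r_{j+1}\ge e^\Lambda/8$ as long as $\log(1/r_j)\le e^\Lambda/8$. After the first iteration, the first component of $z$ is therefore at least $D-2$. Afterwards it satisfies $z_1'\ge z_1-\log(1+z_1)$. Thus $\min(z_1,D-2)$ decreases by at most $\log D$ per iteration. ∎

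### 5.2 The sharp order on a polyhedron

Under Assumption 1, Lemma 1, (5) and (10) give $\|g'\|\le C_1\|g\|^2/\mu$ whenever $\|g\|/\mu$ is below a constant. We may take $C_1\ge1$. Fix $c_*\le1/(2C_1)$ below that constant, and call an iterate *final* if $\|g\|\le c_*\mu$. From a final iterate, $\|g\|\le\mu\varepsilon$ is reached in $\lceil\log_2\log_2(1/\varepsilon)\rceil$ steps.

The main task is to bound the time spent near a critical point.

**Lemma 3.** *Let Assumptions 1 and 2 hold and let $\bar x$ be critical. There is $r>0$ such that, for small $\mu$, any block of consecutive MM iterates in the ball $B(\bar x,r)$, none of them final, has length at most $CK_\mu$.*

*Proof.* Let $I$ be the active set at $\bar x$, and put

$$\bar y=y^I,\qquad Q=(A_IH^{-1}A_I^T)^{-1},\qquad W=QA_IH^{-1},$$

$$z=-Wg/\mu,\qquad\Delta=A_Id .$$

Then $WA_I^T$ is the identity and $W\nabla P(x)=\bar y+Qu_I$.

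In a small ball, $u_j\ge c$ for $j\notin I$. For these indices, $\ell_j$ and $y_j$ are $O(\mu)$, and $\delta_j=O(\|d\|)$. Apply $W$ to (3) and (5). For steps within the ball, we obtain

$$y_I=\bar y+Q(u_I+\Delta)+O(\mu),\qquad \mu z=\ell_I-\bar y-Qu_I+O(\mu), \tag{17}$$

$$\delta_I=z-Q\Delta/\mu+O(\|d\|),\qquad z'=z-\log(1+\alpha\delta_I)-\alpha Q\Delta/\mu+O(\alpha\|d\|). \tag{18}$$

The implied constants do not depend on $r$. Define

$$S=\{i\in I:\bar y_i<0\},\qquad\psi=\sum_{i\in S}|\bar y_i|\,u_i .$$

We divide the block into three successive stages, any of which may be cut short by the end of the block.

*Stage 1: constraints with positive multipliers become negligible.* By (18), $z_i'\ge(1-\alpha)z_i-C\alpha$. Once the stepsizes of the block sum to at least $T$, we therefore have $\mu z_i\ge-Ce^{-T}-C\mu$.

Take $T$ to be a large constant and $r$ small. Then (17) gives $\ell_i\ge\bar y_i/2$ for $i\in I\setminus S$. For the rest of the block, these indices satisfy $u_i\le\mu^3$ and, by (15), $\Delta_i=u_i\delta_i=O(\mu^2)$. By Property 2, this stage takes $O(K_\mu)$ iterations.

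*Stage 2: as long as $\psi<\mu^3$.* Here $u_I=O(\mu^3)$ and $\Delta=O(\mu^2)$. By (17) and (3), $x+d=\bar x+O(\mu)$, so $\|d\|\le r+C\mu$. Fix a small constant $\sigma\le1/60$. By (18), the hypotheses of Lemma 2 hold when $r$ and $\mu$ are small.

By (13), each term of

$$\Phi=\sum_{i\in I}\max(0,-z_i-2\sigma)\le C/\mu$$

is nonincreasing. If $z_-\ge\mu^{-1/2}$, a blocking index lies in $I$ and satisfies $z_\iota\le-z_-+2\sigma$. By (11) and (12), its term decreases by at least $\frac13\log(1/\mu)$. Hence $z_-<\mu^{-1/2}$ after $O(K_\mu)$ iterations.

While $z_->3\sigma$, inequalities (10) and (13) decrease $z_-$ by at least

$$\frac{z_--2\sigma}{1+z_-+\sigma}\ge\frac\sigma2 .$$

After $O(\mu^{-1/2})$ further iterations, $z_-\le3\sigma$ for the rest of the stage.

Now (14) applies. It brings $z_+$ from $C/\mu$ to $\mu^{-1/2}$ in $O(K_\mu)$ iterations, and then to $8\sigma$ in $O(\mu^{-1/2})$ iterations. From then on $\|z\|_\infty\le8\sigma$.

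If $S\ne\emptyset$, this state is impossible, because (17) gives $\mu z_i\ge|\bar y_i|/2$ for $i\in S$. The stage must have ended earlier.

If $S=\emptyset$, we have $\|\delta\|_\infty\le9\sigma$. Identity (5) then gives

$$\|g'\|\le\tfrac12\|g\|+C\mu\sigma^2,$$

where $C$ depends only on $A$. If $\sigma$ was chosen small enough, a final iterate appears within $O(\log(1/\mu))$ steps. In both cases, Stage 2 has $O(K_\mu)$ iterations.

*Stage 3: after $\psi$ reaches $\mu^3$.* Put $v=-\bar y_S$ and $M=Q_{SS}+\mu\operatorname{diag}(1/u_i)_{i\in S}$. From (17) and $\mu\Delta_i/u_i=\ell_i-y_i$,

$$M\Delta_S=v+e,\qquad e=\ell_S+O(r+\mu).$$

Let $\kappa_i=\min(1,u_i/\mu)$ and $\kappa=\sum_{i\in S}\kappa_i$. Then

$$c\operatorname{diag}(\kappa_i)\preceq M^{-1}\preceq C\operatorname{diag}(\kappa_i),\qquad \kappa\ge c\min(1,\psi/\mu)\ge c\mu^2.$$

In particular, $v^TM^{-1}v\ge c\kappa$.

If $u_i\ge\mu^4$, then $\ell_i=O(\mu\log(1/\mu))$. If $u_i<\mu^4$, then $\kappa_i\ell_i^2\le C\mu^3=o(\kappa)$. Hence $e^TM^{-1}e\le(Cr^2+o(1))\kappa$. For small $r$ and $\mu$, the Cauchy–Schwarz inequality gives $v^T\Delta_S\ge c\kappa$, so

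$$\psi'\ge\psi+c\,\alpha\min(1,\psi/\mu).$$

Thus $\psi$ keeps increasing. Since $\alpha\ge c\mu$, it reaches $\mu$ in $O(\log(1/\mu))$ iterations. After that $\psi'\ge\psi+c\alpha$, so the remaining stepsizes have a bounded sum. Property 2 bounds their number by $O(K_\mu)$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $x_0\in\mathcal C$ and $J\ge1$. There are $C,\mu_0>0$ such that, for $\mu\le\mu_0$ and $0<\varepsilon\le1/2$, Newton's method with the MM step reaches $\|\nabla F\|\le\mu\varepsilon$ within*

$$\frac{C}{\mu\log(1/\mu)}+\log_2\log_2(1/\varepsilon)$$

*iterations.*

*Proof.* Choose $r$ so that the balls of radius $r$ around the critical points are disjoint and satisfy Lemma 3. Call an iterate *far* if its distance to every critical point exceeds $r/3$.

For small $\mu$, far iterates satisfy $\lambda\ge c_0$ for some constant $c_0>0$. Otherwise there would be far points converging to some $\bar x$, with $\mu\to0$, $d\to0$ and $y$ convergent. By Lemma 1, the limit of $y$ is supported on the active set of $\bar x$. By (3), $\bar x$ would be critical, a contradiction.

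Split the iterates that precede the first final one into blocks. A *local block* starts within $r/3$ of a critical point and lasts until the iterates leave its ball of radius $r$. The other blocks are the runs of far iterates between local blocks.

Local blocks have length $O(K_\mu)$ by Lemma 3. In a far block, (10) gives $\sum\alpha_k\le C/c_0^2$. Its length is therefore $O(K_\mu)$ by Property 2.

It remains to bound the number of blocks. In a local block that ends with an exit, consider the last iterate within $r/3$ of the critical point. There are two cases.

- The step from it has length at least $r/3$. Then $F$ decreases by at least $\alpha\lambda^2/4\ge c(\alpha\|d\|)^2\ge cr^2$.
- The following far iterates travel a distance at least $r/3$. Each of their steps decreases $F$ by at least $c\,c_0\,\alpha\|d\|$.

Every exit thus decreases $F$ by a constant. Since $F(x_0)-\min F\le C$, the number of blocks is bounded. A final iterate is reached in $O(K_\mu)$ iterations. ∎

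## 6 Lower bounds

Assumption 1 holds throughout this section. The target is $\|x_K-x_\mu\|\le\varepsilon_0$, for a small $\varepsilon_0$ independent of $\mu$. By strong convexity, the bounds also apply to small fixed tolerances on $\|\nabla F\|$ or on $F-\min F$.

**Assumption 3.** The segment from $x_0$ to the unconstrained minimizer $x^\emptyset$ leaves $\mathcal C$ at $\bar x_1=x_0+\tau_0(x^\emptyset-x_0)$, where $0<\tau_0<1$. Only constraint 1 is active at $\bar x_1$, and $u_1(x^*)>0$.

Under this assumption $u_1(x^\emptyset)<0$, so $y_1^{\{1\}}>0$ by (6). Moreover $x^*$ lies on the boundary and differs from $\bar x_1$. Hence $x^*\notin[x_0,\bar x_1]$.

**Lemma 4.** *Let $u_1(x^*)>0$, and let $\mu$ and $\varepsilon_0$ be small. Suppose a descent series has $u_1(x_j)\le e^{-L}$ with $L>0$, and $\|x_K-x_\mu\|\le\varepsilon_0$ with $K\ge j$. Then*

$$\sum_{k=j}^{K-1}\big[\log(1+\alpha_k)+\log(L+C/\mu)\big]\ge L-C.$$

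*Proof.* Put $t=-\log u_1$. By Lemma 1, $\delta_1\le t+C/\mu$. We choose $C$ so that this bound is at least one on $X$. Then

$$t'\ge t-\log(t+C/\mu)-\log(1+\alpha).$$

The right side increases with $t$. Thus $\min(t,L)$ decreases by at most $\log(L+C/\mu)+\log(1+\alpha)$ in one step. It equals $L$ at $x_j$ and is at most $C$ at $x_K$. ∎

### 6.1 Arbitrary stepsizes

**Theorem 3.** *Under Assumptions 1 and 3, there are $\varepsilon_0,c>0$ such that, for small $\mu$, every descent series with $\|x_K-x_\mu\|\le\varepsilon_0$ satisfies*

$$\sum_{k<K}\log\frac{1+\alpha_k}\mu\ge\frac c\mu .$$

*In particular, $K=\Omega(K_\mu)$ if the stepsizes are bounded by a fixed power of $1/\mu$. Under a fixed fraction rule, $K=\Omega(1/\mu)$.*

*Proof.* Follow the polygonal path from $x_0$ to $x_K$, starting with $\theta=1$ and $w=0$. At the point $x=x_k+\alpha d_k$, $0\le\alpha\le\alpha_k$, put

$$\theta=(1-\alpha)\theta_k,\qquad w=(1-\alpha)w_k+\alpha\,y(x_k),$$

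where $\theta_k,w_k$ are the values at $x_k$. Write $\hat x(\theta)=\theta x_0+(1-\theta)x^\emptyset$. Until $\theta$ first vanishes, all the steps involved are less than one. Induction on (3) and (4) then gives

$$x=\hat x(\theta)+H^{-1}A^Tw,\qquad\ell(x)\ge\theta\,\ell(x_0)+w. \tag{19}$$

Let $\bar\theta=1-\tau_0$, so that $u_1(\hat x(\theta))=\nu(\theta-\bar\theta)$ with $\nu>0$. Fix a small $\eta<\bar\theta/2$. Consider the initial part of the path on which $\theta\ge\bar\theta-\eta$.

As long as all $u_i\ge\eta$, Lemma 1 gives $w=O(\mu/\eta)$. By (19), the path stays within $o(1)$ of the segment $[x_0,\bar x_1]$. This phase can only end at a point where $u_1=\eta$. At that point $\theta\le\bar\theta+C\eta$ and $\|x-\bar x_1\|\le C\eta$.

Afterwards $\theta$ decreases by at most $C\eta$ on the part considered. Since $\|d_k\|\le C$ and $\theta_k\ge\bar\theta/2$, the path travels at most $C\eta$. These constants do not depend on $\eta$.

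For small $\eta$, the whole part therefore has $u_j\ge c$ for $j\ne1$, and stays a fixed distance from $x^*$. It cannot contain $x_K$, so $\theta$ does reach $\bar\theta-\eta$. At that point $w_j=O(\mu)$ for $j\ne1$, and (19) yields

$$0<u_1(x)=-\nu\eta+w_1\,a_1^TH^{-1}a_1+O(\mu).$$

Hence $w_1\ge c$, and so $\ell_1(x)\ge c/2$. Since $u_1$ is affine on each segment, some iterate $x_j$ with $j\le K$ satisfies $u_1(x_j)\le e^{-c/(2\mu)}$.

Lemma 4 gives the first claim. Under a fixed fraction rule, $u_1'\ge(1-\tau)u_1$, so $j=\Omega(1/\mu)$. ∎

Under Assumptions 1–3, the MM rule therefore needs $\Theta(K_\mu)$ iterations. This is the best order attainable by descent series with polynomially bounded stepsizes.

### 6.2 Wolfe stepsizes

As $\mu\to0$, the first Wolfe iterations resemble those of an active set method [7]. The next assumption makes the multiplier of constraint 1 rise sharply when a second constraint becomes active. Put

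$$E=\frac{\|x^\emptyset-x_0\|_H^2}{u_1(x_0)-u_1(x^\emptyset)}.$$

**Assumption 4.** Assumption 3 holds. The segment from $\bar x_1$ to $x^{\{1\}}$ leaves $\bar{\mathcal C}$ at $\bar x_2=\bar x_1+\tau_1(x^{\{1\}}-\bar x_1)$, where $0<\tau_1<1$. The active set at $\bar x_2$ is $\{1,2\}$, and $\bar x_2\ne x^{\{1,2\}}$. Finally,

$$\max(\tau_0,\tau_1)<1-c_2,\qquad(1-\tau_0-c_2)E>y_1^{\{1\}},\qquad y_1^{\{1,2\}}-2E>\max\big(0,y_2^{\{1,2\}}\big). \tag{20}$$

**Theorem 4.** *Under Assumptions 1 and 4, there is $\varepsilon_0>0$ such that the following holds for small $\mu$. If the first three steps of a descent series satisfy (8), and $\|x_K-x_\mu\|\le\varepsilon_0$, then*

$$\sum_{k<K}\log(2+\alpha_k)\ge\exp\big(y_1^{\{1\}}/\mu\big).$$

*In particular, if all $\alpha_k\le\bar\alpha$, then $K\ge\exp(y_1^{\{1\}}/\mu)/\log(2+\bar\alpha)$.*

*Proof.* Take any sequence $\mu\to0$, with any admissible choice of steps for each $\mu$. It suffices to prove that the bound eventually holds along this sequence.

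We first identify limits of Newton directions. Suppose $x\to\bar x$, with active set $I$, and that $\ell_i$ stays in a compact subset of $(0,\infty)$ for $i\in I$. For these indices, $u_i\le e^{-c/\mu}$ and $|\delta_i|\le C/\mu$, so $u_i(x+d)\to0$. For $j\notin I$, Lemma 1 gives $y_j\to0$. By (3),

$$x+d\to x^I,\qquad y_I\to y^I,\qquad \lambda^2,\ d^THd\to\|x^I-\bar x\|_H^2. \tag{21}$$

*First step.* Apply (21) with $I=\emptyset$. The feasibility limit $1/\delta_-$ tends to $\tau_0$. For $j\ne1$, the terms $T_j$ in (7) tend to zero uniformly over feasible steps. Condition (8) therefore gives

$$1-\alpha_0-c_2-o(1)\le T_1(\alpha_0)/\lambda^2\le1-\alpha_0+c_2+o(1).$$

The left side is bounded away from zero, and $T_1(\alpha_0)=|a_1^Td_0|\,(\ell_1(x_1)-\ell_1(x_0))$. Hence $u_1(x_1)\to0$, $\alpha_0\to\tau_0$ and $x_1\to\bar x_1$. Moreover,

$$(1-\tau_0-c_2)E-o(1)\le\ell_1\le2E \tag{22}$$

at $x_1$.

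*Second step.* Apply (21) with $I=\{1\}$. By (20) and (22), $\mu\delta_1=\ell_1-y_1$ is positive and bounded. Constraint 1 is therefore not blocking, and the feasibility limit tends to $\tau_1$. All $T_j$ with $j\ne2$ tend to zero uniformly.

As in the first step, (8) forces $x_2\to\bar x_2$ and keeps $\ell_2(x_2)$ in a compact subset of $(0,\infty)$. Meanwhile $\ell_1$ decreases by at most $\mu\log(1+C/\mu)=o(1)$. Thus (22) still holds at $x_2$.

*Third step.* Apply (21) with $I=\{1,2\}$. Then $\lambda^2$ has a positive limit, and

$$\mu\delta_1\le2E-y_1^{\{1,2\}}+o(1),\qquad\mu\delta_2\ge-y_2^{\{1,2\}}+o(1).$$

By (20), every feasible step satisfies $\alpha=O(\mu)$ and $1+\alpha\delta_2\ge c$. So all $T_j$ with $j\ne1$ tend to zero. Condition (8) now requires

$$\mu|\delta_1|\,u_1(x_2)\log\frac{u_1(x_2)}{u_1(x_3)}=T_1(\alpha_2)\ge(1-c_2)\lambda^2-o(1)\ge c.$$

Since $\mu|\delta_1|\le C$, it follows that $\log(1/u_1(x_3))\ge c/u_1(x_2)$.

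Choose $Y$ strictly between $y_1^{\{1\}}$ and $(1-\tau_0-c_2)E$. By (22), eventually

$$u_1(x_3)\le\exp\big(-e^{Y/\mu}\big).$$

*Recovery.* The points $x_0,x_1,x_2$ stay away from $x^*$, so $K\ge3$. Lemma 4 with $L=e^{Y/\mu}$ gives

$$\sum_{k<K}\log(2+\alpha_k)\ge c\mu\,e^{Y/\mu}.$$

For small $\mu$, this exceeds the stated bound. ∎

In the first three iterations every feasible step is less than one. An upper bound $\bar\alpha\ge1$ therefore plays no role there, and the theorem applies to the bounded Wolfe searches of §3.1. It also applies to exact minimization over the feasible part of $[0,\bar\alpha]$.

### 6.3 An example in three variables

Fix $c_2\in(0,1)$. Choose $q\ge2$ with $(1-c_2)(q^2+2)>1$, and put

$$\beta=2q^2+5,\qquad\gamma=2(q+\beta+\beta q).$$

Denote the three coordinates by $(t,v,w)$. On the positive orthant, let

$$P(t,v,w)=\tfrac12(t+1)^2+\tfrac12(v+\beta t+1)^2+\tfrac12(\gamma w-\beta t+q)^2,\qquad x_0=\eta(1,1,1). \tag{23}$$

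**Corollary 1.** *For every sufficiently small fixed $\eta>0$, problem (23) satisfies Assumptions 1–4, with $y_1^{\{1\}}=1$. As $\mu\to0$, the number of Newton iterations needed to reach a small fixed accuracy is as follows.*

| Line search | Iterations |
|---|---|
| MM step, fixed $J$ | $\Theta\big(1/(\mu\log(1/\mu))\big)$ |
| Any descent series with polynomially bounded steps | $\Omega\big(1/(\mu\log(1/\mu))\big)$ |
| Any fixed fraction rule | $\Omega(1/\mu)$ |
| Strong Wolfe or exact search, steps at most $\bar\alpha$ (with $\bar\alpha\ge1$) | at least $e^{1/\mu}/\log(2+\bar\alpha)$ |

*Assumptions 1–4 also hold for all $(H,b,x_0)$ in a neighborhood of these data.*

*Proof.* Assumption 1 is immediate. Direct computation gives

$$x^\emptyset=\Big(-1,\ \beta-1,\ -\frac{\beta+q}\gamma\Big),\qquad x^{\{1\}}=\Big(0,-1,-\frac q\gamma\Big),\qquad x^{\{1,2\}}=\Big(0,0,-\frac q\gamma\Big),$$

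with $y^{\{1\}}=1$ and $y^{\{1,2\}}=(1+\beta,\,1)$. The two exits are

$$\tau_0=\frac\eta{1+\eta},\qquad\bar x_1=\tau_0\Big(0,\ \beta,\ 1-\frac{\beta+q}\gamma\Big),$$

$$\tau_1=\frac{\beta\tau_0}{1+\beta\tau_0},\qquad\bar x_2=\Big(0,\ 0,\ \frac{(1-\tau_1)\tau_0}2\Big).$$

As $\eta\to0$, we have $\tau_0,\tau_1\to0$ and $E\to q^2+2$. Since $1+\beta-2(q^2+2)=2>1$, all inequalities in (20) hold for small $\eta$.

On the face $t=0$, the function $P$ is smallest at the origin. There $\partial_tP=1+\beta-\beta q<0$. Hence $u_1(x^*)>0$.

For Assumption 2, note that $\partial_vP>0$ on the closed orthant. A critical point with $t=0$ must be the origin, where no partial derivative vanishes. At a critical point with $t>0$, the equation $\partial_tP=0$ forces $\gamma w-\beta t+q>0$, so $\partial_wP>0$. All multipliers are therefore nonzero.

Assumptions 1, 3 and 4 consist of strict inequalities between continuous functions of the data. Assumption 2 is also open, because a limit of critical points with a zero multiplier is again such a point. ∎

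## 7 Conclusion

For quadratic criteria with an entropy barrier, a more accurate line search can make Newton's method exponentially slower. The closed-form stepsize of [4] avoids this. It has a polynomial bound for every convex quadratic on the orthant. Under Assumptions 1–3, it attains the optimal order in $\mu$ among descent rules with polynomially bounded stepsizes.

These results concern straight steps along exact primal Newton directions, in exact arithmetic. The lower bounds do not apply to dual, curvilinear or first-order methods. For unbounded Wolfe steps, Theorem 4 bounds $\sum_k\log(2+\alpha_k)$ and not the iteration count itself. The constant in Theorem 2 depends on the problem, and we do not claim that the exponent three in Theorem 1 is sharp. The sharp order for degenerate problems, nonquadratic $P$ and truncated directions is not determined here.

## References

1. N. Barnfield, J. V. Burke, M. P. Friedlander, T. Hoheisel. A scale-shape dual Newton method for entropic least squares. arXiv:2604.27154 (2026).
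2. J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999 (2020).
3. C. Cartis, N. I. M. Gould, Ph. L. Toint. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180 (2017).
4. E. Chouzenoux, S. Moussaoui, J. Idier. A majorize-minimize line search algorithm for barrier functions. Technical report, IRCCyN (2009).
5. F. Jarre, Ph. L. Toint. Simple examples for the failure of Newton's method with line search for strictly convex minimization. *Math. Program.* 158 (2016).
6. S. P. Karimireddy, S. U. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413 (2018).
7. C. L. Lawson, R. J. Hanson. *Solving Least Squares Problems.* Prentice-Hall (1974).
8. J. J. Moré, D. J. Thuente. Line search algorithms with guaranteed sufficient decrease. *ACM Trans. Math. Software* 20 (1994).
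9. W. Murray, M. H. Wright. Line search procedures for the logarithmic barrier function. *SIAM J. Optim.* 4 (1994).
10. Yu. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM (1994).
11. Yu. Nesterov, M. J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Math. Oper. Res.* 22 (1997).
12. J. M. Ortega, W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press (1970).
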